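# Finite length of Tikhonov–Browder trajectories for variational inequalities with a diagonal nonlinearity on polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider solvable variational inequalities whose operator is a positive semidefinite matrix plus a continuous nondecreasing diagonal map. We prove that the Tikhonov–Browder trajectory has finite length if the feasible set is a polyhedron and the regularizing map is locally Lipschitz and strongly monotone. The regularizing map need not be linear or a gradient, and no error bound or definability is assumed. Conversely, every closed convex set that is not boundedly polyhedral carries, after free variables are added, such a problem with a trajectory of infinite length. In dimension three, finite length can fail with one quadratic constraint, or with a regularizing map that is only Hölder continuous.

## 1 Introduction

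Given a nonempty closed convex set $X\subseteq\mathbb R^n$ and a monotone map $F$, the variational inequality problem asks for $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in X.\tag{P}$$
Let $(\mathrm P_\varepsilon)$ be the same problem for $F_\varepsilon=F+\varepsilon M$, $\varepsilon>0$. If $F$ and $M$ are continuous and $M$ is strongly monotone, then $(\mathrm P_\varepsilon)$ has exactly one solution $x_\varepsilon$. If (P) is solvable, the *trajectory* $\varepsilon\mapsto x_\varepsilon$ converges to a solution $x^*$ as $\varepsilon\to0$; see [2] and [4, Section 12.2].

Panicucci, Pappalardo and Passacantando [9] follow this trajectory by descent on a gap function. They allow any locally Lipschitz, strongly monotone $M$, and they test the method on a translated orthant with
$$F(x)=Ax+H(x),\qquad H(x)=(H_1(x_1),\dots,H_n(x_n)),\tag{1}$$
where $A$ is skew-symmetric and each $H_i$ is nondecreasing. We ask whether the curve that the method follows is finitely long for operators of this form. Put
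$$\ell(\varepsilon)=\sup\Big\{\sum_{i<p}\|x_{\varepsilon_{i+1}}-x_{\varepsilon_i}\|:\ \varepsilon\ge\varepsilon_0>\dots>\varepsilon_p>0\Big\}.$$
The trajectory has *finite length* if $\ell(\varepsilon)<\infty$ for all $\varepsilon>0$.

For general monotone operators the answer is negative. Bolte and Pauwels [1], following Torralba [11], found smooth convex functions on $\mathbb R^2$ whose trajectory with $M(x)=x$ has infinite length. The positive results known to us need either data definable in an o-minimal structure, so that each coordinate of $x_\varepsilon$ is eventually monotone, or a convergence rate of the kind supplied by error bounds (see [3] for such bounds). Neither is available for (1). The $H_i$ are arbitrary, and convergence can be arbitrarily slow.

In Section 2 we prove that the length is nevertheless finite on polyhedra, for a class of operators wider than (1). In Section 3 we show that this property characterizes boundedly polyhedral sets once free variables are allowed. Section 4 contains three examples on the role of the hypotheses.

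Several ideas have precedents. Estimates that are uniform over all diagonal weights are classical in least squares [10]. Bounding a length through cone conditions on chords goes back to work on steepest descent curves [8]. Güntürk and Thao [6] proved finite length for a different process, relaxed projections onto finitely many subspaces. Our converse is in the spirit of the characterization of polyhedra by Walkup and Wets [12].

We write $N_X$ for the normal cone and $\Pi_X$ for the Euclidean projection. Positive semidefinite matrices need not be symmetric. For $\sigma\in(0,1]$, a map $T$ is *$\sigma$-monotone* (see [7]) if
$$\langle T(y)-T(y'),y-y'\rangle\ge\sigma\|T(y)-T(y')\|\,\|y-y'\|$$
for all $y,y'$ in its domain. Every nondecreasing function of one variable is $1$-monotone. An $L$-Lipschitz map that is strongly monotone with constant $\tau$ is $(\tau/L)$-monotone.

The general estimate uses the following assumptions.

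**(A1)** $X$ is a nonempty polyhedron, and $A:\mathbb R^n\to\mathbb R^n$ is a monotone map whose graph is a finite union of polyhedra.

**(A2)** On a set $D\subseteq X$,
$$F(x)=A(x)+\sum_{j\in I}C_j^{\mathsf T}T_j(C_jx),\qquad M(x)=\sum_{j\in J}C_j^{\mathsf T}T_j(C_jx).$$
Here $I$ and $J$ are disjoint finite sets, $C_j$ is an $n_j\times n$ matrix, and $T_j:C_j(D)\to\mathbb R^{n_j}$ is $\sigma$-monotone.

**(A3)** $T_j$ is injective for $j\in J$, and $\bigcap_{j\in J}\ker C_j=\{0\}$.

## 2 A length bound for the trajectory

We show that all chords that start or end at a given point of the trajectory lie in one pointed cone, whose opening is bounded uniformly. For this purpose the parameter is added as an extra coordinate. Assumptions (A1)–(A3) are in force up to and including Theorem 3.

The multifunction $B=A+N_X$ is monotone, and its graph is a finite union of nonempty polyhedra $G_a$. Let $\mathcal Q$ be the finite family of closed convex cones generated by the sets $G_a-G_b$. Each $Q\in\mathcal Q$ is polyhedral, and monotonicity gives
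$$\langle f,d\rangle\ge0\qquad\forall(d,f)\in Q.\tag{2}$$

Let $W$ be the set of pairs $(d,v)$ that admit a representation
$$v=f+\sum_{j\in I\cup J}C_j^{\mathsf T}u_j$$
with the following properties:

- (W1) $(d,f)\in Q$ for some $Q\in\mathcal Q$;
- (W2) $\langle u_j,C_jd\rangle\ge\sigma\|u_j\|\,\|C_jd\|$ for all $j$;
- (W3) $u_j\ne0$ whenever $j\in J$ and $C_jd\ne0$.

The set $W$ is invariant under multiplication by positive scalars. It does not depend on $D$ or on the maps $T_j$.

**Proposition 1.** *If $(d^k,v^k)\in W$ converges to $(d,0)$ with $d\ne0$, then $\langle v^k,d\rangle>0$ for all large $k$.*

*Proof.* Suppose not, and pass to a subsequence on which $\langle v^k,d\rangle\le0$. Let $f^k$ and $u_j^k$ represent $v^k$, and put $S=\{j:C_jd=0\}$. Passing to a further subsequence, we may assume that all $(d^k,f^k)$ lie in one cone $Q$. We may also assume, for each $j\in S$, that either $C_jd^k=0$ for all $k$, or $C_jd^k/\|C_jd^k\|$ converges to a unit vector $\xi_j$.

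For $j\notin S$ and large $k$, (W2) gives
$$\langle u_j^k,C_jd\rangle\ge\|u_j^k\|\big(\sigma\|C_jd^k\|-\|C_j(d^k-d)\|\big)\ge\tfrac\sigma2\|u_j^k\|\,\|C_jd\|.$$
By (A3), some $j\in J$ lies outside $S$. For this index, (W3) gives $u_j^k\ne0$ for large $k$. Hence, for large $k$,
$$\langle v^k,d\rangle-\langle f^k,d\rangle=\sum_{j\notin S}\langle u_j^k,C_jd\rangle>0.\tag{3}$$
It remains to show that $\langle f^k,d\rangle\ge0$ eventually.

The sum
$$\langle v^k,d^k\rangle=\langle f^k,d^k\rangle+\sum_j\langle u_j^k,C_jd^k\rangle$$
tends to zero and has nonnegative terms. By (W2), $u_j^k\to0$ for $j\notin S$. Therefore
$$\Big(d^k,\ f^k+\sum_{j\in S}C_j^{\mathsf T}u_j^k\Big)\to(d,0).\tag{4}$$

For $j\in S$, let $U_j=\mathbb R^{n_j}$ if $C_jd^k=0$ for all $k$. Otherwise let
$$U_j=\{u:\langle u,\xi_j\rangle\ge\tfrac\sigma2\|u\|_\infty\}.$$
Each $U_j$ is a polyhedral cone, and by (W2) it contains $u_j^k$ for large $k$. Thus the points in (4) eventually lie in a linear image of $Q\times\prod_{j\in S}U_j$. This image is polyhedral, hence closed. So there are $f$ and $u_j\in U_j$ with
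$$(d,f)\in Q,\qquad f=-\sum_{j\in S}C_j^{\mathsf T}u_j.$$
In particular, $\langle f,d\rangle=0$.

Apply (2) to $(d+\lambda d^k,f+\lambda f^k)\in Q$, divide by $\lambda>0$, and let $\lambda\to0$. We obtain
$$\langle f^k,d\rangle\ge-\langle f,d^k\rangle=\sum_{j\in S}\langle u_j,C_jd^k\rangle.$$
Each term on the right either vanishes for all $k$ or has $\langle u_j,\xi_j\rangle>0$. The sum is therefore nonnegative for large $k$. Together with (3), this gives $\langle v^k,d\rangle>0$, a contradiction. ∎

For $b\in\mathbb R^n$ define
$$R(b)=\{(d,s)\in\mathbb R^{n+1}:\ (d,tb)\in W\text{ and }s\ge t\|b\|\text{ for some }t>0\}.$$

**Proposition 2.** *There is $c>0$, depending only on $W$, such that for every $b$ some unit vector $\theta\in\mathbb R^{n+1}$ satisfies*
$$\langle\theta,w\rangle\ge c\|w\|\qquad\forall w\in R(b).$$

*Proof.* The set $R(b)$ is invariant under positive scaling. Let $Z(b)$ be the convex hull of its unit vectors. If $Z(b)$ is empty, any $\theta$ works. It suffices to show that all nonempty sets $Z(b)$ have distance at least some $c>0$ from the origin. We can then take for $\theta$ the normalized point of least norm in the closure of $Z(b)$.

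Suppose that there is no such $c$. By Carathéodory's theorem there are vectors $b^k$, unit vectors $(d_i^k,s_i^k)\in R(b^k)$ and convex weights $\lambda_i^k$, $1\le i\le n+2$, with
$$\sum_i\lambda_i^k(d_i^k,s_i^k)\to0.$$
Along a subsequence, the unit vectors and the weights have limits $(d_i,s_i)$ and $\lambda_i$. Discard the indices with $\lambda_i=0$. Since $s_i\ge0$, the remaining indices satisfy
$$s_i=0,\qquad\|d_i\|=1,\qquad\sum_i\lambda_id_i=0.$$

Let $t_i^k>0$ be as in the definition of $R(b^k)$. Then $\|t_i^kb^k\|\le s_i^k\to0$, so Proposition 1 applies to $(d_i^k,t_i^kb^k)$. It gives $\langle b^k,d_i\rangle>0$ for every remaining $i$ and all large $k$. This contradicts $\sum_i\lambda_id_i=0$. ∎

**Theorem 3.** *Assume (A1)–(A3). There is a constant $K$, depending only on $X$, $A$, the matrices $C_j$ and $\sigma$, with the following property. If $\varepsilon_0>\dots>\varepsilon_p>0$, each $x^i\in D$ solves $(\mathrm P_{\varepsilon_i})$, and $\mu=\max_i\|M(x^i)\|$, then*
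$$\sum_{i<p}\|x^{i+1}-x^i\|\le K\big(\|x^p-x^0\|+\mu(\varepsilon_0-\varepsilon_p)\big).\tag{5}$$
*If $A=0$, the term containing $\mu$ can be omitted.*

*Proof.* Write $\Phi=F-A$. The vector $f^i=-\Phi(x^i)-\varepsilon_iM(x^i)$ belongs to $B(x^i)$. Fix $i<l$, and let $\Delta$ denote the value at index $l$ minus the value at index $i$. Then
$$(\varepsilon_i-\varepsilon_l)M(x^i)=\Delta f+\Delta\Phi+\varepsilon_l\Delta M,$$
$$(\varepsilon_i-\varepsilon_l)M(x^l)=\Delta f+\Delta\Phi+\varepsilon_i\Delta M.$$
By (A2) and (A3), both right-hand sides have representations satisfying (W1)–(W3) with $d=\Delta x$. Hence the points $z^i=(x^i,-\mu\varepsilon_i)$ satisfy
$$z^l-z^i\in R(M(x^i))\cap R(M(x^l))\qquad(i<l).$$

Let $\Theta$ be a finite set of unit vectors such that every unit vector of $\mathbb R^{n+1}$ is within $c/2$ of $\Theta$. By Proposition 2, for each $i$ there is $\theta_i\in\Theta$ with
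$$\begin{aligned}\langle\theta_i,z^l-z^i\rangle&\ge\tfrac c2\|z^l-z^i\|&&(l\ge i),\\ \langle\theta_i,z^i-z^l\rangle&\ge\tfrac c2\|z^i-z^l\|&&(l\le i).\end{aligned}\tag{6}$$
Adding the cases $l=p$ and $l=0$ gives
$$\|z^i-z^0\|\le\tfrac2c\|z^p-z^0\|\qquad(0\le i\le p).\tag{7}$$

Fix $\theta\in\Theta$, and let $i_1<\dots<i_q$ be the indices $i<p$ with $\theta_i=\theta$, if there are any. By (6), the numbers $\langle\theta,z^{i_1}-z^0\rangle$ and $\langle\theta,z^{i_{r+1}}-z^{i_r+1}\rangle$ are nonnegative. Adding them makes the following sum telescope:
$$\tfrac c2\sum_{r}\|z^{i_r+1}-z^{i_r}\|\le\sum_r\langle\theta,z^{i_r+1}-z^{i_r}\rangle\le\langle\theta,z^{i_q+1}-z^0\rangle.$$
Using (7) and summing over $\theta$, we obtain (5) with $K=4|\Theta|/c^2$.

If $A=0$, multiply the maps $T_j$, $j\in I$, and all the $\varepsilon_i$ by $\lambda>0$. The points $x^i$ remain solutions, and $K$ and $\mu$ are unchanged. Letting $\lambda\to0$ in (5) proves the last statement. ∎

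We now answer the question posed in the introduction.

**Theorem 4.** *Let $X$ be a polyhedron, and let $F$ have the form (1), with $A$ positive semidefinite and each $H_i$ continuous and nondecreasing. Let $M$ be locally Lipschitz and strongly monotone with constant $\tau$, and let (P) be solvable. Then the trajectory has finite length, and*
$$\ell(\varepsilon)\le K\big(\|x_\varepsilon-x^*\|+\varepsilon\|M(x^*)\|\big)\qquad\forall\varepsilon>0.$$
*The constant $K$ depends only on $X$, $A$ and $L/\tau$, where $L\ge\tau$ is a Lipschitz constant of $M$ on*
$$D=\{x\in X:\|x-x^*\|\le\|M(x^*)\|/\tau\}.$$
*If $A$ is symmetric, the term $\varepsilon\|M(x^*)\|$ can be omitted.*

*Proof.* Let $\bar x$ solve (P). Adding the inequalities that define $\bar x$ and $x_\varepsilon$, and using the monotonicity of $F$, gives
$$\langle M(x_\varepsilon),\bar x-x_\varepsilon\rangle\ge0.\tag{8}$$
With $\bar x=x^*$, this implies $\tau\|x_\varepsilon-x^*\|^2\le\langle M(x^*),x^*-x_\varepsilon\rangle$. So the trajectory lies in $D$, where $\|M\|\le(1+L/\tau)\|M(x^*)\|$.

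Assumptions (A1)–(A3) hold with $\sigma=\tau/L$. For $j\in I$ we take the coordinate functionals and the functions $H_i$. The set $J$ has one element, with $C_j$ the identity and $T_j=M$.

Adding points does not shorten an inscribed polygon. We may therefore take $\varepsilon_0=\varepsilon$ and let $\varepsilon_p\to0$ in (5), which gives the bound.

If $A$ is symmetric, write $A=C^{\mathsf T}C$ and treat it as one more term of the sum over $I$. The case $A=0$ of Theorem 3 then applies. ∎

**Remark 5.** The outer iterates $x^k$ of the algorithm in [9] satisfy $\|x^k-x_{\varepsilon_k}\|=O(\sqrt{\delta_k})$, where the $\delta_k$ are its tolerances [9, proof of Theorem 2]. Suppose that the hypotheses of that theorem and of Theorem 4 hold, and that $\sum_k\sqrt{\delta_k}<\infty$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$ for every choice of $\varepsilon_k\downarrow0$.

**Remark 6.** Theorem 3 also covers strictly increasing diagonal regularizers that are not Lipschitz or not strongly monotone.

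One example is the duality map $M_i(x)=\operatorname{sign}(x_i)|x_i|^{q-1}$, $1<q<\infty$. For $X$ and $F$ as in Theorem 4 and (P) solvable, (8) gives $\|x_\varepsilon\|_q\le\|\bar x\|_q$, so the length is finite.

Another example is $M_i(x)=-1/x_i$, with $A=0$, $X$ affine and $D$ the set of positive vectors in $X$. Every arc of the central path of a differentiable separable convex program then has length at most $K$ times its chord, where $K$ depends only on $X$. Without separability, central paths can have infinite variation [5].

## 3 A characterization of the feasible sets

From now on $\varepsilon_k=10^{-k}$, the schedule recommended in [9]. We use the following elementary fact.

**Lemma 7.** *Let $\{\alpha_k\}_{k\ge k_0}$ be bounded, with $\inf_k(\alpha_{k+1}-\alpha_k)/\varepsilon_k>0$. Let $\beta_k\in[\rho,10\rho]$ for some $\rho>0$. Then some Lipschitz nondecreasing $h:\mathbb R\to\mathbb R$ satisfies $h(\alpha_k)=-\varepsilon_k\beta_k$ for all $k\ge k_0$.*

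*Proof.* The prescribed values are nondecreasing, tend to zero, and have increments at most $10\rho\varepsilon_k$. Interpolate linearly and extend by constants. ∎

A *test problem* is a solvable problem (P) with $F$ of the form (1), where $A$ is skew-symmetric and each $H_i$ is Lipschitz and nondecreasing. It is regularized with $M(x)=x$.

**Proposition 8.** *Let $Y\subseteq\mathbb R^m$ be closed and convex, and let $E$ be an orthogonal projector on $\mathbb R^m$. Suppose that $y^k\in Y$ and $\nu^k\in N_Y(y^k)$, $k\ge1$, are bounded sequences with*
$$E(y^k+\nu^k)=y^k+\nu^k,\qquad\sum_k\|E(y^{k+1}-y^k)\|<\infty.$$
*Then there is a test problem on $Y\times\mathbb R^{3m}$ for which $y^k$ is the first block of $x_{\varepsilon_k}$ for every $k$.*

*Proof.* Put $v^k=y^k+\nu^k$, and choose $\omega\ge1$ with $\|v^k\|\le\omega$ for all $k$. For a constant $r$, set
$$r_k=r-4\omega2^{-k}-\sum_{l\ge k}\|E(y^{l+1}-y^l)\|,$$
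$$w^k=r_k(1,\dots,1),\qquad z^k=w^k+Ey^k+\varepsilon_k^2v^k,\qquad\pi^k=-\varepsilon_kv^k.$$
These sequences are bounded. From $k$ to $k+1$, every component of $w^k$ and $z^k$ increases by at least $2\omega2^{-k}-2\omega\varepsilon_k^2\ge2^{-k}$.

Take $r$ so large that all components of $z^k+v^k$ and $w^k-v^k$ lie in $[r/2,5r]$. Lemma 7 gives Lipschitz nondecreasing diagonal maps $h$ and $\tilde h$ with
$$h(z^k)=-\varepsilon_k(z^k+v^k),\qquad\tilde h(w^k)=-\varepsilon_k(w^k-v^k).$$
The operator
$$F(y,\pi,z,w)=\big(E\pi,\ -Ey+z-w,\ -\pi+h(z),\ \pi+\tilde h(w)\big)$$
has the form (1) with a skew-symmetric matrix. Substitution gives
$$F_{\varepsilon_k}(y^k,\pi^k,z^k,w^k)=(-\varepsilon_k\nu^k,0,0,0),$$
so this point solves $(\mathrm P_{\varepsilon_k})$. These points are bounded, and any of their cluster points solves (P). ∎

**Remark 9.** Take $Y=\mathbb R^m$, $\nu^k=0$ and $E$ the identity. Together with Theorem 4, this shows that a sequence in $\mathbb R^m$ is the first block of $\{x_{\varepsilon_k}\}$ for some test problem on a polyhedron if and only if it has finite length. In particular, no convergence rate holds under the hypotheses of Theorem 4.

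A closed convex set is *boundedly polyhedral* if its intersection with every cube $[-R,R]^n$ is a polytope or is empty.

**Theorem 10.** *For a nonempty closed convex set $X\subseteq\mathbb R^n$, the following are equivalent:*

*(a) $X$ is boundedly polyhedral;*

*(b) for every $N\ge0$, every test problem on $X\times\mathbb R^N$ has a trajectory of finite length.*

*If (a) fails, then $\sum_k\|x_{\varepsilon_{k+1}}-x_{\varepsilon_k}\|=\infty$ for some test problem on $X\times\mathbb R^{3n+4}$.*

*Proof.* Assume (a). By (8), the trajectory lies in a cube. Its points also solve the regularized problems on the intersection of $X\times\mathbb R^N$ with that cube, which is a polytope. Theorem 3 gives (b).

Now suppose that (a) fails. Call a direction $e$ *feasible* for a convex set at a point $a$ if $a+te$ belongs to the set for some $t>0$.

*Step 1.* We find a unit vector $e$ and bounded sequences $a_j\ne b_j$ in $X$ such that
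$$e\text{ is not feasible for }X\text{ at }a_j,\qquad\frac{b_j-a_j}{\|b_j-a_j\|}\to e.\tag{9}$$

For some cube $\Omega$, the set $X'=X\cap\Omega$ has infinitely many extreme points. Choose extreme points $c_j\to\bar c$, with $c_j\ne\bar c$ and $(c_j-\bar c)/\|c_j-\bar c\|\to e$.

If $e$ is not feasible for $X'$ at $\bar c$, take $a_j=\bar c$ and $b_j=c_j$. Otherwise $b=\bar c+te\in X'$ for some $t>0$. Since $c_j$ is extreme, one of $\pm e$ is not feasible for $X'$ at $c_j$, and along a subsequence it is always the same one. If it is $e$, take $a_j=c_j$ and $b_j=b$. If it is $-e$, replace $e$ by $-e$ and take $a_j=c_j$ and $b_j=\bar c$.

This proves (9) for $X'$. The cube has only finitely many cones of feasible directions, and they are closed. Hence $e$ is feasible for $\Omega$ at $a_j$ for all large $j$. For these $j$ it cannot also be feasible for $X$, and (9) follows.

*Step 2.* For $t_j>0$ put
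$$p_j=\Pi_X(a_j+t_je),\qquad\zeta_j=a_j+t_je-p_j\in N_X(p_j).$$
By (9), $\zeta_j\ne0$, and so
$$t_j\langle\zeta_j,e\rangle=\|\zeta_j\|^2+\langle\zeta_j,p_j-a_j\rangle>0.$$
Since $\|p_j-a_j\|\le t_j$, we can choose $t_j\le1$ so small that the direction from $p_j$ to $b_j$ still tends to $e$. After passing to a subsequence,
$$\Big\|\frac{b_j-p_j}{\|b_j-p_j\|}-e\Big\|\le2^{-j}\quad(j\ge1),\qquad\sum_j\|p_{j+1}-p_j\|<\infty.$$

Choose $q_j\ne p_j$ on the segment from $p_j$ to $b_j$, and put
$$d_j=q_j-p_j,\qquad\nu_j=\frac{2\langle d_j,e\rangle}{\langle\zeta_j,e\rangle}\,\zeta_j.$$
Since $\langle d_j,e\rangle>0$, we have $\nu_j\in N_X(p_j)$. Taking $q_j$ close to $p_j$, we ensure that $\|d_j\|\le2^{-j}$ and $\|\nu_j\|\le2^{-j}$.

*Step 3.* Let $Y=X\times\mathbb R$, and let $E$ be the orthogonal projector onto $(e,1)^\perp$. To each pair $x\in X$, $\nu\in N_X(x)$, associate
$$y(x,\nu)=(x,-\langle x+\nu,e\rangle)\in Y.$$
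The vector $(\nu,0)$ is normal to $Y$ at this point, and $y(x,\nu)+(\nu,0)$ is orthogonal to $(e,1)$. Moreover,
$$y(q_j,0)-y(p_j,\nu_j)=(d_j,\langle d_j,e\rangle)=\langle d_j,e\rangle(e,1)+(d_j-\langle d_j,e\rangle e,\,0).$$
This difference has norm at least $\|d_j\|$, while its image under $E$ has norm at most $2^{-j}\|d_j\|$.

Form a sequence $\{y^k\}$ in blocks $j=1,2,\dots$. Block $j$ starts at $y(p_j,\nu_j)$ and makes $\lceil1/\|d_j\|\rceil$ round trips to $y(q_j,0)$. Its length is at least $2$, and the length of its image under $E$ is at most $4\cdot2^{-j}$. The jumps between consecutive blocks are summable, because $\sum\|p_{j+1}-p_j\|$ and $\sum\|\nu_j\|$ are finite.

Thus $\{y^k\}$ has infinite length and, with the associated normals, satisfies the hypotheses of Proposition 8. That proposition, with $m=n+1$, gives the required test problem. ∎

## 4 Examples

**Example 4.1 (one quadratic constraint).** Let $A=0$, $M(x)=x+(1,1,0)$ and
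$$X=\{x\in\mathbb R^3:g(x)\le0\},\qquad g(x)=(x_3-x_1)^2-x_1+x_2.$$
For $k\ge6$, let $\lambda_k=0$ if $k$ is odd and $\lambda_k=1/2$ if $k$ is even. Put
$$w_k=\frac1{k(1+2\lambda_k)},\qquad x^k=\Big(-\frac1k,\ -\frac1k-w_k^2,\ w_k-\frac1k\Big).$$
Then $g(x^k)=0$ and $\nabla g(x^k)=(-1-2w_k,1,2w_k)$. Hence
$$M(x^k)+\lambda_k\nabla g(x^k)=(\beta_1^k,\beta_2^k,0)\qquad\text{with }\beta_1^k,\beta_2^k\in[1/4,3/2].$$

The first two coordinates of $x^k$ increase by at least $1/(4k^2)$ at step $k$. By Lemma 7 there are Lipschitz nondecreasing $H_1,H_2$ with $H_i(x_i^k)=-\varepsilon_k\beta_i^k$. Set $H_3=0$.

Then $-F_{\varepsilon_k}(x^k)=\varepsilon_k\lambda_k\nabla g(x^k)\in N_X(x^k)$, so $x^k=x_{\varepsilon_k}$, and the origin solves (P). The third coordinate alternates between $0$ and $-1/(2k)$. The length is therefore infinite.

**Example 4.2 (a Hölder regularizer).** Fix $\alpha\in(0,1)$ and put $a=(1+\alpha)/2$. On $X=\mathbb R^3$ let $r(x)=\max\{x_1-x_2,0\}$ and
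$$M(x)=x+\Big(1+\frac{r(x)^\alpha}\alpha,\ 1-\frac{r(x)^\alpha}\alpha,\ -r(x)^a\Big).$$
This map is locally Hölder with exponent $\alpha$. Let $\Delta$ denote the increment between two points. The Cauchy–Schwarz inequality, applied to $\int as^{a-1}\,ds$, gives
$$(\Delta(r^a))^2\le\alpha^{-1}\Delta(r^\alpha)\,\Delta r\le\alpha^{-1}\Delta(r^\alpha)\,\Delta(x_1-x_2).$$
Consequently $M$ is strongly monotone:
$$\langle\Delta M,\Delta x\rangle\ge\|\Delta x\|^2+(\Delta(r^a))^2-\Delta(r^a)\,\Delta x_3\ge\tfrac34\|\Delta x\|^2.$$

Let $r_k=0$ for odd $k$ and $r_k=k^{-1/a}$ for even $k$. Put
$$x_2^k=-2\sum_{l\ge k}l^{-1/a},\qquad x_1^k=x_2^k+r_k,\qquad x_3^k=r_k^a.$$
Then $M_3(x^k)=0$, while $M_1(x^k)$ and $M_2(x^k)$ tend to $1$. The first two coordinates increase by at least $k^{-1/a}$ at step $k$. Lemma 7 gives $H_1,H_2$ with $H_i(x_i^k)=-\varepsilon_kM_i(x^k)$ for large $k$.

With $A=0$ and $H_3=0$, we have $x^k=x_{\varepsilon_k}$ for large $k$, and the origin solves (P). Since $x_3^k$ alternates between $0$ and $1/k$, the length is infinite. So no Hölder exponent below $1$ can replace the Lipschitz hypothesis in Theorem 4.

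**Example 4.3 (the last term in (5)).** Let $X=[0,1]^2$, $M(x)=x$ and $F(x)=(-x_2,\ x_1-1-\eta^2)$, where $0<\eta\le1/4$. Substitution shows that
$$x_{2\eta}=\frac{1+\eta^2}{1+4\eta^2}(1,2\eta),\qquad x_\eta=(1,\eta),\qquad x_{\eta/2}=(1,2\eta).$$
This polygon has length at least $\eta$, but its endpoints are only $O(\eta^2)$ apart. Only $H$ depends on $\eta$, so $K$ does not. Hence the last term in (5) cannot be omitted for skew-symmetric $A$.

## 5 Conclusions

For solvable monotone problems of the form (1) on polyhedra, every locally Lipschitz, strongly monotone regularizer produces a trajectory of finite length, however slowly it converges. The Lipschitz hypothesis cannot be weakened to Hölder continuity. When free variables may be added, the boundedly polyhedral sets are exactly the feasible sets for which the conclusion holds.

The constant $K$ comes from a compactness argument, and we give no explicit value for it. The bound concerns the trajectory and the outer iterates of [9], not its inner descent steps.
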